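# Asymptotic Equivalence and Effective Sample Size for a Cyclic Poisson Process with Unknown Period

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Poisson process with intensity $f(\nu x)$ is observed once on $[-T/2,T/2]$. The frequency $\nu$ is unknown within a compact interval. The 1-periodic shape $f$ ranges over a Hölder ball of order $\beta$, and is bounded away from zero and from functions with a shorter period. We compare this experiment, in the sense of Le Cam, with density estimation and with white noise. For $\beta>1$ it is asymptotically equivalent to a Poisson sample of full size from the shape, together with one normal observation of $\nu$. For $\beta\le1$ this fails, and we find the exponent of the largest sample that can be extracted. It is $3\beta$, $4\beta/(4\beta+1)$ or $3\beta/(2\beta+1)$, with transitions at $\beta=1/12$ and $\beta=1/4$. Equivalence with a periodic signal in white noise holds if and only if $\beta>2/3$.

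*Mathematics Subject Classification:* 62B15, 60G55, 62G20

*Keywords and Phrases:* cyclic Poisson process, period, Le Cam distance, deficiency, density estimation, white noise

## 1. Introduction

Helmers, Mangku and Zitikis [HMZ] (2001) computed the bias and variance of a kernel estimator of a cyclic Poisson intensity, assuming that a very accurate estimator of the period is available. Taking the period as known, they noted that their formulas match those of density estimation, with the expected number of points as the sample size. This raises three questions about the model with unknown period:

a) Does the correspondence with density estimation extend to all statistical procedures?

b) When it does not, how many independent observations is one realization worth?

c) When may the process be replaced by a periodic signal in Gaussian noise?

We answer these questions for Hölder classes in Theorems 1.2–1.4 below.

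Let $X$ be a Poisson process on $W=[-T/2,T/2]$ with intensity $\lambda(x)=f(\nu x)$, where $f$ has period 1. The period of $\lambda$ is $\tau=1/\nu$, and $\nu\in[\nu_-,\nu_+]$ with $0<\nu_-<\nu_+$. Let $\mathcal F=\mathcal F(\beta,L,\eta)$ consist of the shapes that satisfy

$$f\ge 1/L,\qquad \|f\|_{C^\beta}\le L,\tag{1.1}$$

$$\sum_{k:\ q\nmid k}|\hat f(k)|^2\ge\eta^2\quad\text{for every integer } q\ge2.\tag{1.2}$$

Here $\hat f(k)$ are the Fourier coefficients, the Hölder norm includes the supremum norm, and $\beta=1$ means a Lipschitz condition. Condition (1.2) keeps $f$ at $L^2$-distance at least $\eta$ from all functions of period $1/q$, and so makes the period identifiable. We take $\eta>0$ unless stated otherwise. To exclude degenerate classes, we assume that $\mathcal F(\beta,L',\eta')$ contains a $C^\infty$ function for some $L'<L$ and $\eta'>\eta$. Windows with another centre are covered by measuring the phase from their midpoint.

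We compare four experiments, all with parameter $(f,\nu)\in\mathcal F\times[\nu_-,\nu_+]$.

- In $\mathcal P_T$ we observe $X$.
- In $\mathcal D_n$ we observe a Poisson process on $[0,1)$ with intensity $nf$. With $\theta=\int_0^1f$, this is a sample from the density $f/\theta$ whose size is Poisson with mean $n\theta$.
- In $\mathcal G_T$ we observe white noise on $W$ with drift $2\sqrt\lambda$, that is, $dY(x)=2\sqrt{\lambda(x)}\,dx+dB(x)$.
- In $\mathcal N_T$, used when $\beta>1$, we observe a normal variable with mean $\nu$ and variance $12/\{T^3I(f)\}$, where $I(f)=\int_0^1f'^2/f$.

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The deficiency of $\mathcal E=(P_\vartheta)$ with respect to $\mathcal E'=(Q_\vartheta)$ is

$$\delta(\mathcal E,\mathcal E')=\inf_{\mathsf M}\sup_\vartheta\|\mathsf MP_\vartheta-Q_\vartheta\|,$$

where $\mathsf M$ runs over randomizations (Markov kernels). The Le Cam distance $\Delta$ is the larger of the two deficiencies, and asymptotic equivalence means $\Delta\to0$; see Le Cam (1986). Limits are taken as $T\to\infty$.

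When $\nu$ is known, folding $X$ modulo the period gives $\delta(\mathcal P_T,\mathcal D_T)\to0$ for every $\beta>0$. Nussbaum (1996) proved that density estimation is equivalent to white noise for $\beta>1/2$. Brown and Zhang (1998) gave a counterexample at $1/2$, and Ray and Schmidt-Hieber (2018) obtained rates. We shall use the following result, in which $g_{l,i}$ denote the Haar coefficients of $g$ at level $l$.

**Theorem 1.1 (Brown, Carter, Low and Zhang, 2004)** *Let a set of probability densities $g$ on $[0,1)$ be uniformly bounded away from zero and relatively compact in the norms*

$$\Big(\Big|\int g\Big|^p+\sum_{l\ge0}2^{l(p-1)}\sum_i|g_{l,i}|^p\Big)^{1/p},\qquad p=2,4.$$

*Over this set, the Poisson process with intensity $ng$ and white noise with drift $2\sqrt{ng}$ are asymptotically equivalent as $n\to\infty$.*

Work on unknown periods has concentrated on particular estimation problems. For Poisson processes, see Vere-Jones (1982), Belitser, Serra and van Zanten (2013), Chen, Lee and Negahban (2019) and, for known shapes, Kutoyants (1998). In white noise, Golubev (1988) and Castillo (2007) estimated the period efficiently, and Castillo, Lévy-Leduc and Matias (2006) estimated the shape with the exact minimax constant. Serra (2026) proved a semiparametric Bernstein–von Mises theorem for frequency estimation. We know of no earlier Le Cam comparison of the experiments above with $\nu$ unknown.

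Our first result separates the shape from the period.

**Theorem 1.2** *If $\beta>1$, then $\Delta(\mathcal P_T,\ \mathcal D_T\otimes\mathcal N_T)\to0$.*

Applying the randomization that this theorem provides, we obtain the following corollary.

**Corollary 1.1** *Let $\beta>1$. For uniformly bounded losses, any sequence of procedures in $\mathcal D_T$ has a randomized counterpart in $\mathcal P_T$ with the same risk up to $o(1)$. There is also a randomized estimator $\hat\tau$ such that*

$$\tau^{-2}\{T^3I(f)/12\}^{1/2}(\hat\tau-\tau)\to N(0,1)\quad\text{in distribution}.$$

*Both statements hold uniformly in $(f,\nu)$.*

For rougher shapes a sample of full size is out of reach. Define

$$\kappa=\kappa(\beta)=\begin{cases}3\beta,&0<\beta\le1/12,\\ 4\beta/(4\beta+1),&1/12\le\beta\le1/4,\\ 3\beta/(2\beta+1),&1/4\le\beta\le1.\end{cases}\tag{1.3}$$

**Theorem 1.3** *Let $0<\beta\le1$.*

*i) For every $c_1>0$ we have $\liminf\delta(\mathcal P_T,\mathcal D_{c_1T^\kappa})>0$.*

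*ii) If $\beta<1/12$ or $\beta\ge1/4$, then $\delta(\mathcal P_T,\mathcal D_n)\to0$ whenever $n=o(T^\kappa)$.*

*iii) If $1/12\le\beta<1/4$, then $\delta(\mathcal P_T,\mathcal D_n)\to0$ whenever $n\le T^{\kappa'}$ for a fixed $\kappa'<\kappa$.*

Thus the exponent of the effective sample size is determined for every $\beta$. Outside $[1/12,1/4)$ its exact order is determined too; inside that range a factor $T^{o(1)}$ remains open. The case $\beta=1$ shows that Theorem 1.2 is sharp, since for Lipschitz shapes not even a fixed fraction of the full sample can be recovered.

The Gaussian approximation has a threshold of its own.

**Theorem 1.4** *i) If $\beta>2/3$, then $\Delta(\mathcal P_T,\mathcal G_T)\to0$.*

*ii) If $\beta\le2/3$, then both $\delta(\mathcal P_T,\mathcal G_T)$ and $\delta(\mathcal G_T,\mathcal P_T)$ have positive lower limits. So does $\Delta(\mathcal P_T,\mathcal G'_T)$ for every sequence of Gaussian shift experiments $\mathcal G'_T$.*

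*iii) If $\eta=0$, the conclusions of ii) hold for every $\beta>0$.*

By a Gaussian shift experiment we mean standard Gaussian noise on a Hilbert space, with a mean that may depend on $(f,\nu)$ and $T$ in any way.

## 2. Discussion: the connection with density estimation revisited

The variance expansion of HMZ (2001) rests on their assumption (1.19), which implies $\hat\tau-\tau=o_P(T^{-3/2})$. For a positive Lipschitz shape, no estimator achieves this uniformly in $\tau$, by (3.1) below. Corollary 1.1 shows that, for bounded losses and $\beta>1$, the connection with density estimation needs no such assumption.

The exponents can be explained informally. The smooth part of $f$ fixes $\nu$ within $T^{-3/2}$, and hence the phase at time $x$ within $|x|T^{-3/2}$.

- A stretch of length $n$ near the origin can be folded safely when $n(nT^{-3/2})^{2\beta}\to0$. This gives $3\beta/(2\beta+1)$.
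- Fine structure that is strong enough to be detected can itself be used for alignment. This gives $4\beta/(4\beta+1)$, the exponent of nonparametric testing (Ingster and Suslina, 2003).
- Harmonics of order above $T^{3/2}$ may be visible, but their order cannot be identified. This gives $3\beta$.

For white noise, note that about $K=T^{1/(2\beta)}$ harmonics can have amplitude $T^{-1/2}$. Each may occupy about $KT^{-1/2}$ distinguishable frequencies. The model therefore has about $K^2T^{-1/2}$ orthogonal scores, and these cannot be jointly close to Gaussian when they far outnumber the points of $X$. The two numbers have the same order at $\beta=2/3$.

The negative results concern all decision problems at once. They do not assert that a particular minimax estimation rate deteriorates.

## 3. Proofs

For Theorems 1.2 and 1.4 i), the Hölder condition can be weakened as follows.

**Assumption 3.1** *All shapes satisfy $1/L\le f\le L$ and (1.2), and they have a common modulus of continuity $\varpi(h)=o(h^{2/3})$. For Theorem 1.2 we require in addition that the derivatives $f'$ exist and are equicontinuous.*

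Let $\alpha(P,Q)=\int\sqrt{dP\,dQ}$. For Poisson laws with intensities $\lambda,\lambda'$, and equally for white noise laws with drifts $2\sqrt\lambda,2\sqrt{\lambda'}$, we have

$$\alpha=e^{-H^2/2},\qquad 1-\alpha\le\|P-Q\|\le H,\qquad H^2=\int(\sqrt\lambda-\sqrt{\lambda'})^2.\tag{3.1}$$

The likelihood ratios of these Poisson laws with respect to an intensity $\lambda_0$ satisfy

$$\mathbf E_0\Lambda\Lambda'=\exp\int(\lambda-\lambda_0)(\lambda'-\lambda_0)/\lambda_0.\tag{3.2}$$

Inequalities are asserted for large $T$, and stochastic orders are uniform in the parameter. The constants $c,C$ do not depend on $T$ or on the auxiliary numbers $r$ and $A$ used in the lower bounds.

### 3.1 Proof of Theorem 1.2

We begin with a localization device, related to Le Cam's discretization of preliminary estimators.

**Lemma 3.1** *Let $t_T$ be an $\mathbf R^d$-valued function of the parameter that can be estimated in $\mathcal E_T$ with error $O_P(1)$. Let $\delta_T(R)$ be the supremum over $y$ of the deficiency $\delta(\mathcal E_T,\mathcal E'_T)$ computed on $\{|t_T-y|_\infty\le R\}$. Then*

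$$\limsup\delta(\mathcal E_T,\mathcal E'_T)\le\sup_R\limsup\delta_T(R).$$

**Proof.** Let $\hat t$ be the estimator and let $\zeta$ be independent and uniform on $\{-R,\dots,R\}^d$. Put $y=\lfloor\hat t\rfloor+\zeta$ and $y'=\lfloor t_T\rfloor+\zeta$. Given the data, their laws differ by at most $\min\{1,d(|\hat t-t_T|_\infty+1)/R\}$, which has small expectation for large $R$. The variable $y'$ is independent of the data and lies within $R+1$ of $t_T$. It therefore suffices to apply a nearly optimal randomization for the set with centre $y$ and radius $R+1$. □

**Lemma 3.2** *Let the shapes be equicontinuous and satisfy $1/L\le f\le L$ and (1.2). Then $\nu$ can be estimated with error $O_P(T^{-3/2})$ in both $\mathcal P_T$ and $\mathcal G_T$.*

**Proof.** Let $(Z,g)$ stand for $(X,f)$ or $(Y,2\sqrt f)$. The distance interpretation of (1.2) shows that it also holds for $2\sqrt f$, with another constant. By equicontinuity, the $L^2$ tails of the Fourier series are uniformly small. Hence there are $k_0$ and $\eta_0>0$ such that, for every shape, the integers $1\le k\le k_0$ with $|\hat g(k)|\ge\eta_0$ have greatest common divisor 1.

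Let $w$ be a smooth probability density supported in $[-1/2,1/2]$. For $v\in\{w,w'\}$ put

$$F_v(\omega)=\frac1T\int v(x/T)e^{-2\pi i\omega x}Z(dx),\qquad\text{so that}\quad \mathbf EF_v(\omega)=\sum_k\hat g(k)\,\hat v(T(\omega-k\nu)).$$

Apart from the term with $k\nu$ nearest to $\omega$, the sum is $O(1/T)$. Let $\omega$ run over a grid of mesh $1/(4T)$ in $[\nu_-/2,k_0\nu_++1]$. The fourth central moments are $O(T^{-2})$, so $F_v-\mathbf EF_v\to0$ in probability, uniformly on the grid.

Call $\omega$ active if $|F_w(\omega)|\ge\eta_0/2$. With probability tending to one, every active point lies within $C/T$ of some $k\nu$ with $1\le k\le C$. Moreover, every $k\le k_0$ with $|\hat g(k)|\ge\eta_0$ occurs in this way, because $|\hat w|>0.9$ on $[-1/8,1/8]$.

Only boundedly many grid points lie this close to these multiples of $\nu$, and at those points the noise is $O_P(T^{-1/2})$. Since $\widehat{w'}(y)=2\pi iy\hat w(y)$, each active point gives

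$$\omega-\operatorname{Re}\frac{F_{w'}(\omega)}{2\pi iTF_w(\omega)}=k\nu+O_P(T^{-3/2}).$$

Round the ratios of these numbers to fractions with numerator and denominator at most $C$. With probability tending to one, this recovers the ratios of the integers $k$, and hence the integers themselves, as their greatest common divisor is 1. Dividing by $k$ gives the estimator. □

Next we remove the normalization from Theorem 1.1. Let $o_l(g)$ be the largest oscillation of $g$ on a dyadic interval of length $2^{-l}$.

**Lemma 3.3** *The conclusion of Theorem 1.1 holds, for real $n\to\infty$, over any set of functions with $c\le g\le C$ and*

$$\lim_{l_0\to\infty}\sup_g\sum_{l\ge l_0}2^lo_l(g)^2=0.\tag{3.3}$$

**Proof.** Since $|g_{l,i}|\le2^{-l/2}o_l(g)$, condition (3.3) gives relative compactness in both norms. It remains to treat the unknown mass $\int g$.

This mass can be estimated with error $O_P(n^{-1/2})$ in both experiments. In the first we use the number of points. In the second we use $(4n)^{-1}m\sum_iY_i^2$, where the $Y_i$ are the increments over $m=2^l\asymp\sqrt n$ equal intervals. By Lemma 3.1, and after moving a bounded factor from $g$ to $n$, we may assume that $n$ is an integer and $|\int g-1|\le Rn^{-1/2}$.

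Extend $g$ to $[0,2^q)$ by the constant $1+(1-\int g)/(2^q-1)$. For fixed $q$, Theorem 1.1 applies to the densities $g(2^q\,\cdot)$ with $2^qn$ in place of $n$. By (3.1), replacing the added constant by 1 changes each law by at most $R(2^q-1)^{-1/2}$. The added part then carries no information. Let $n\to\infty$ and then $q\to\infty$. □

By Lemmas 3.1 and 3.2, it is enough to work on the local sets

$$|\nu-\nu_0|\le RT^{-3/2},\tag{3.4}$$

where $R$ is fixed and $\nu_0\in[\nu_-,\nu_+]$ is known and may depend on $T$. Put $N=\lfloor\nu_0T/2\rfloor$, $T_0=2N/\nu_0$ and $z=T_0(\nu-\nu_0)$. Then $T-T_0=O(1)$ and $|z|\le RT^{-1/2}$.

**Lemma 3.4** *Under the first sentence of Assumption 3.1, both $\mathcal P_T$ and $\mathcal G_T$ are asymptotically equivalent on (3.4) to white noise on $[-1/2,1/2)\times[0,1)$ with drift $(t,u)\mapsto2\sqrt{T_0f(u+zt)}$.*

**Proof.** We first discard the data outside $[-T_0/2,T_0/2)$. They are independent of the other data and occupy a set of bounded length. From the other data, a histogram folded at $\nu_0$ with slowly many bins estimates $f$, or $\sqrt f$, consistently in $L^2$, uniformly in the parameter. By (3.1), the discarded part can be simulated with error $o(1)$.

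Write $\nu_0x=j+u$ with $j$ an integer and $u\in[0,1)$. Attach to each point an independent uniform mark $t\in[j/(2N),(j+1)/(2N))$. This produces an equivalent Poisson experiment on the rectangle, with intensity

$$T_0f\big(u+(\nu/\nu_0-1)(j+u)\big).$$

The same change of variables applies to white noise, by sufficiency. The argument of $f$ is $u+zt+O(T^{-3/2})$. Replacing it by $u+zt$ costs $H^2\le CT\varpi(CT^{-3/2})^2\to0$.

Choose $l_1$ with $2^{l_1}\asymp\sqrt T$. Partition the rectangle successively, halving the $u$-side in the first $l_1$ steps and the two sides alternately in the next $l_1$ steps. Let $o_l$ be the largest oscillation of $f(u+zt)$ on a cell of level $l$. The argument $u+zt$ varies on such a cell by at most $C2^{-l}$ for $l\le l_1$, and by at most $C2^{-(l+l_1)/2}$ afterwards. Thus, with some $\varepsilon_T\to0$,

$$2^lo_l^2\le C2^{-l/3}\quad(l\le l_1),\qquad 2^lo_l^2\le\varepsilon_T2^{(l-2l_1)/3}\quad(l_1<l\le2l_1).\tag{3.5}$$

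Replace $f(u+zt)$ by its averages over the cells of level $2l_1$. This costs $H^2\le C\varepsilon_T$. Now identify the cells with the dyadic intervals of $[0,1)$, preserving inclusions. The resulting step functions, taken together for all $T$, satisfy (3.3). Indeed, the sum in (3.3) vanishes when $l_0\ge2l_1$, and is at most $C(2^{-l_0/3}+\varepsilon_T)$ otherwise. Lemma 3.3 completes the proof. □

We now finish the proof of Theorem 1.2. By (1.2) we have $I(f)\ge c$, so $\nu$ can also be estimated at rate $T^{-3/2}$ in $\mathcal N_T$. We may therefore work on (3.4) for both deficiencies.

Let $h=\sqrt f$. By equicontinuity of $h'$, the drift in Lemma 3.4 differs by $o(1)$ in $L^2$ from

$$2\sqrt{T_0}\,h(u)+2\sqrt{T_0}\,z\,t\,h'(u).\tag{3.6}$$

The second term is orthogonal to all functions of $u$, so the experiment splits into two independent factors. By Lemma 3.3 and (3.1), the first factor is asymptotically equivalent to $\mathcal D_T$.

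The coefficients $\hat f(k)$, $|k|\le d$, can be estimated in $\mathcal D_T$ at rate $T^{-1/2}$, so Lemma 3.1 lets us localize them as well. By equicontinuity of $f'$, all shapes in such a local set lie within $\varepsilon_d+o(1)$ in $C^1$ of one shape $f_*$, where $\varepsilon_d\to0$ as $d\to\infty$.

Replace $h'$ by $(\sqrt{f_*})'$ in the second factor, at a cost of $C\varepsilon_d+o(1)$. This factor then has a sufficient statistic that is normal with mean $\nu$ and variance $12/\{T_0^3I(f_*)\}$. Its law is within $C\varepsilon_d+o(1)$ of the law in $\mathcal N_T$. Letting $d\to\infty$ proves the theorem. □

### 3.2 Proof of Theorem 1.3

By thinning, $\delta(\mathcal P_T,\mathcal D_n)$ is nondecreasing in $n$. For the positive parts we may thus assume $n\ge1$, and we again work on (3.4). Folding a process with intensity $f(\omega x)$ on $[0,l/\omega]$, where $l$ is an integer, by $x\mapsto\omega x\bmod1$ gives exactly the observation in $\mathcal D_{l/\omega}$.

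**Statement 3.1** *Part ii) holds for $\beta\ge1/4$.*

**Proof.** Fold the first $\lceil n\nu_0\rceil$ cycles at $\nu_0$ and thin. On this stretch, the intensities $f(\nu x)$ and $f(\nu_0x)$ satisfy $H^2\le Cn(nT^{-3/2})^{2\beta}\to0$. □

**Statement 3.2** *Parts ii) and iii) hold for $\beta<1/4$.*

**Proof.** We use a version of epoch folding (Leahy et al., 1983). Split $X$ into independent processes $X_1,X_2,X_3$ of intensity $\lambda/3$. Let $K=\lfloor T^{2/(4\beta+1)}\rfloor$, so that $T\le K\le T^2$. For $\omega$ in a grid of mesh $T^{-3}$ on the interval (3.4), put

$$W_i=\{x\in W:\ \omega x\bmod1\in[i/K,(i+1)/K)\},\qquad U(\omega)=9\sum_{i=0}^{K-1}\frac{X_1(W_i)X_2(W_i)}{|W_i|}.$$

Let $\Pi_\omega$ be the projection in $L^2(W)$ that averages over these sets, and let $b(\omega)=\|\lambda-\Pi_\omega\lambda\|_2$. With $\xi_j=3X_j-\lambda\,dx$,

$$U(\omega)=\|\lambda\|_2^2-b(\omega)^2+\int\Pi_\omega\lambda\,d(\xi_1+\xi_2)+\sum_i\frac{\xi_1(W_i)\xi_2(W_i)}{|W_i|}.$$

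For $p\ge2$, the integral has $L^p$-norm at most $C_p\sqrt T$. Since $|W_i|\asymp T/K$, the independent centred terms of the last sum have $p$-th absolute moments at most $C_p(K/T)^{p-2}$. By Rosenthal's inequality and $K\le T^2$, that sum has $L^p$-norm at most $C_p\sqrt K$.

At the grid point nearest to $\nu$ we have $b^2\le CTK^{-2\beta}\le C\sqrt K$. Let $\omega$ now be a maximizer of $U$. A union bound with large $p$ shows that, for every $\varepsilon>0$, we have $b(\omega)^2\le T^\varepsilon\sqrt K$ with probability tending to one.

The function $\Pi_\omega\lambda$ has period $1/\omega$. Hence, for integers $0\le l\le\omega T/2$,

$$\int_{-T/2}^0\{\lambda(x+l/\omega)-\lambda(x)\}^2dx\le4b(\omega)^2.$$

The integrand has period $1/\nu$, so its integral over $[0,1/\omega]$ is at most $Cb(\omega)^2/T$. On that interval we also have $|\lambda(x)-f(\omega x)|\le CT^{-3\beta/2}$. On the first $\lceil3n\omega\rceil$ cycles, the intensities $\lambda(x)$ and $f(\omega x)$ therefore satisfy

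$$H^2\le Cn\big(T^{\varepsilon-4\beta/(4\beta+1)}+T^{-3\beta}\big).$$

Under either hypothesis, this tends to zero for small $\varepsilon$. Since $X_3$ is independent of $\omega$, folding and thinning $X_3$ finishes the proof. □

For the lower bounds, fix $\nu_0\in(\nu_-,\nu_+)$. Take a smooth shape that satisfies (1.1) and (1.2) with room to spare, and truncate it slightly below its maximum. The resulting shape $f_0$ is Lipschitz and equals a constant $c_0$ on an arc. For $\beta\le1$, every perturbation of $f_0$ with sufficiently small $C^\beta$-norm stays in $\mathcal F$. We write $\lambda_0(x)=f_0(\nu_0x)$, and $\mathbf E_0$ for expectation under this intensity.

**Statement 3.3** *Part i) holds for $\beta\le1/12$.*

**Proof.** Let $k=\lceil AT^{3/2}\rceil$ and $\rho=ck^{-\beta}$. Consider the parameters

$$\big(f_0+\rho\cos(2\pi k\,\cdot),\ \nu_0\big),\qquad\big(f_0+\rho\cos(2\pi(k+1)\,\cdot),\ \nu_0k/(k+1)\big).$$

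The cosine terms of the two intensities coincide, so the intensities differ by at most $CT/k$. By (3.1), the two laws in $\mathcal P_T$ are within $C/A$. In $\mathcal D_n$, with $n=c_1T^{3\beta}$, we have $H^2\asymp n\rho^2\asymp A^{-2\beta}$, so the two laws are at least $cA^{-2\beta}$ apart. Thus $2\delta\ge cA^{-2\beta}-C/A$, which is positive for large $A$. □

**Statement 3.4** *Part i) holds for $1/12\le\beta\le1$.*

**Proof.** We construct a decision problem that is easier in $\mathcal D_n$ than in $\mathcal P_T$. Let $n=c_1T^\kappa$, fix a small $r>0$, and put

$$\rho=r/\sqrt n,\qquad K=\lfloor(c/\rho)^{1/\beta}\rfloor,\qquad J=\min\{K/\sqrt T,\sqrt K\},\qquad Q=T\rho^2.$$

In this range $\kappa$ is at least $3\beta/(2\beta+1)$ and at least $4\beta/(4\beta+1)$. It follows that $nJ/T\ge cr^{-1/2}$. Since also $K=O(T^{3/2})$, we obtain

$$1\le J\le T,\qquad Q/\sqrt K\le Q/J\le Cr^{5/2}.\tag{3.7}$$

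Let $\psi$ be smooth and supported in $(0,1)$, with $\psi(1-y)=-\psi(y)$ and $\int\psi^2=1$. Choose closed arcs $\Gamma\subset\operatorname{int}\Gamma'$ of positive length in the interior of the arc where $f_0=c_0$. Let $\mathcal I$ be the set of $i$ modulo $K$ with $[i/K,(i+1)/K]\subset\Gamma$. Put

$$\psi_i(u)=\sum_{p\equiv i\ (\mathrm{mod}\ K)}\psi(Ku-p),\qquad f_\sigma=f_0+c_0\sum_{i\in\mathcal I}\sigma_i\tanh(\rho\psi_i),\qquad\sigma\in\{-1,1\}^{\mathcal I}.$$

These shapes lie in $\mathcal F$, because $\rho K^\beta\le c$. As a prior, take $\sigma$ uniform and, independently, $\nu$ uniform on $[\nu_0,\nu_0+J/(KT)]$. The statistician chooses a vector $y\in\mathbf R^{\mathcal I}$ of Euclidean norm $|y|\le1$ and gains $\sin\langle\sigma,y\rangle$.

*The gain in $\mathcal D_n$.* Let $Z_i$ be $(K/n)^{1/2}$ times the sum of $\psi_i$ over the sample. Given $\sigma$, these variables are independent, with means $\sigma_ic_0rK^{-1/2}(1+o(1))$ and variances $c_0$. Also $\mathbf{Var}(Z_i^2)\le C(1+K/n)$, so $|Z|^2/(c_0|\mathcal I|)\to1$ in probability. By the central limit theorem for Poisson integrals, $\langle\sigma,Z\rangle/|Z|$ is asymptotically $N(r\sqrt{c_0|\Gamma|},1)$. The choice $y=Z/|Z|$ therefore gains at least $cr$ on average.

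*The gain in $\mathcal P_T$.* Enlarge $W$ by a bounded length so that $V=\{x\in W:\nu_0x\bmod1\in\Gamma'\}$ consists of complete intervals. This can only increase the gain. Since $|\nu-\nu_0|\le T^{-3/2}$, the perturbations vanish outside $V$, while $f_0(\nu x)=c_0$ on $V$.

The likelihood ratio with respect to $\lambda_0$ is consequently

$$B_\nu\prod_{i\in\mathcal I}\prod_{x\in X}\{1+\sigma_i\tanh(\rho\psi_i(\nu x))\},$$

where $B_\nu$ depends only on the points outside $V$. Let $\bar\Lambda_\nu$ be the average of the double product over $\sigma$. By (3.2),

$$\mathbf E_0B_\nu^2\le C,\qquad\mathbf E_0\bar\Lambda_\nu^2\le\cosh(CQ/K)^K\le e^{CQ^2/K}.$$

In particular, $\mathbf E_0|\bar\Lambda_\nu-1|\le Cr^{5/2}$. Given $X$ and $\nu$, the signs are independent, with means

$$m_{\nu,i}=\tanh S_{\nu,i},\qquad S_{\nu,i}=\rho\int\psi_i(\nu x)X(dx).$$

The conditional gain is $\operatorname{Im}\prod_i(\cos y_i+\sqrt{-1}\,m_{\nu,i}\sin y_i)$. This product has modulus at most 1 and argument $\sum_i\arctan(m_{\nu,i}\tan y_i)$. The conditional gain is therefore at most

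$$|\langle m_\nu,\tan y\rangle|+C\max_i|m_{\nu,i}|^3,$$

where the tangent acts coordinatewise and $|\tan y|\le2$. Under $\lambda_0$, the variable $S_{\nu,i}$ is centred, with variance at most $CQ/K$ and jumps at most $C\rho$. Both bounds decay as powers of $T$, so the maximum tends to zero in mean by Bernstein's inequality.

Write $\mathbf E_\nu$ for the prior average, and let $\nu'$ be an independent copy of $\nu$. Replacing absolute values by signs and applying the Cauchy–Schwarz inequality gives

$$\sup_{|v|\le1}\mathbf E_\nu B_\nu|\langle m_\nu,v\rangle|\le\big\{\mathbf E_{\nu,\nu'}B_\nu B_{\nu'}|\langle m_\nu,m_{\nu'}\rangle|\big\}^{1/2}.$$

The points inside and outside $V$ are independent. Hence every randomized rule has average gain at most

$$Cr^{5/2}+C\big\{\mathbf E_{\nu,\nu'}\mathbf E_0|\langle m_\nu,m_{\nu'}\rangle|\big\}^{1/2}+o(1).$$

By Lemma 3.5 below and (3.7), this is at most $Cr^{5/4}+o(1)$. Thus $2\liminf\delta\ge cr-Cr^{5/4}$, which is positive for small $r$. □

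**Lemma 3.5** *In the setting of Statement 3.4, $\mathbf E_{\nu,\nu'}\mathbf E_0|\langle m_\nu,m_{\nu'}\rangle|\le CQ/J$.*

**Proof.** Put $s=KT|\nu-\nu'|$ and $x_0=T/\max(1,s)$. The variable $s$ has density at most $2/J$ on $[0,J]$, so

$$\mathbf E_{\nu,\nu'}x_0\le C(T/J)(1+\log J),\qquad\mathbf E_{\nu,\nu'}\sqrt{x_0}\le C\sqrt{T/J}\le CT/J.\tag{3.8}$$

On $W$, the product $\psi_i(\nu x)\psi_i(\nu'x)$ vanishes unless $|x|\le x_0$. We bound the variance and the mean of $F=\langle m_\nu,m_{\nu'}\rangle$ separately.

*Variance.* Adding a point $x$ to $X$ changes at most one coordinate $i$ of $m_\nu$ and one coordinate $i'$ of $m_{\nu'}$, each by at most $C\rho$. The resulting change $D_xF$ satisfies

$$|D_xF|\le C\rho(|m_{\nu',i}|+|m_{\nu,i'}|)+C\rho^2\mathbf I\{|x|\le x_0\}.$$

The Poincaré inequality $\mathbf{Var}_0F\le\int\mathbf E_0(D_xF)^2\lambda_0\,dx$ (Last and Penrose, 2017, Theorem 18.7) gives $\mathbf{Var}_0F\le C(Q^2/K+\rho^4x_0)$. By (3.7) and (3.8), the average standard deviation is at most $CQ/J$.

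*Mean.* Fix $i$. Write $S_{\nu,i}=\xi+\zeta$ and $S_{\nu',i}=\xi'+\zeta'$, where $\xi,\xi'$ come from the components of $V$ that meet $[-x_0,x_0]$. Then $(\xi,\xi')$, $\zeta$ and $\zeta'$ are independent, and each of the four variables is symmetric. With $v=\rho^2x_0/K\le Q/K$, we have $\mathbf E_0\xi^2\le Cv$ and $\mathbf E_0\xi^4\le Cv(v+\rho^2)$, and likewise for $\xi'$.

The odd function $g(a)=\mathbf E_0\tanh(a+\zeta)$ satisfies $|g(a)|\le|a|$ and $|g(a)-a|\le|a|(a^2+CQ/K)$. The same holds with $\zeta'$. Summing over $i$, we obtain

$$\Big|\mathbf E_0F-c_0\rho^2\sum_i\int_W\psi_i(\nu x)\psi_i(\nu'x)\,dx\Big|\le C\rho^2x_0(\rho^2+Q/K).\tag{3.9}$$

By (3.8), the right side has average $o(Q/J)$.

Each integral in (3.9) is at most $CT/K$ in absolute value. When $s\ge2$ there is cancellation. Only bumps with the same index $p$ can overlap in $W$, and all such overlaps lie in $[-T/2,T/2]$. With $\epsilon=\nu'/\nu-1$, the integral therefore equals

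$$\frac1{K\nu}\int\psi(y)\sum_{l\in\mathbf Z}\psi\big(y+\epsilon(y+i)+\epsilon Kl\big)\,dy.$$

Since $\int\psi=0$, the inner sum is bounded by the total variation of $\psi$, so the integral is $O(1/K)$. As $\mathbf P(s<2)\le4/J$, the average of $|\mathbf E_0F|$ is at most $CQ/J+C\rho^2\le CQ/J$. □

Statements 3.1–3.4 complete the proof of Theorem 1.3. □

### 3.3 Proof of Theorem 1.4

Part i) follows from Lemmas 3.1, 3.2 and 3.4. For the other parts we need an approximate form of the classical fact that a statistic which preserves Hellinger affinities is sufficient.

**Lemma 3.6** *For each $T$, let $(P_m)$ and $(Q_m)$ be finite experiments with positive likelihood ratios $\Lambda_m=dP_m/dP_0$ and $\Lambda'_m=dQ_m/dQ_0$. Suppose that one of the two deficiencies tends to zero and that $\max_m|\alpha(P_0,P_m)-\alpha(Q_0,Q_m)|\to0$. Then $P_0$ and $Q_0$ can be coupled so that $\Lambda_m-\Lambda'_m\to0$ in probability, uniformly in $m$.*

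**Proof.** By symmetry, suppose that $\max_m\|\mathsf MP_m-Q_m\|\to0$. Draw an observation from $P_0$, let $Y$ be its image under $\mathsf M$, and put $\bar\Lambda_m=\mathbf E(\Lambda_m\mid Y)$. This is the density of $\mathsf MP_m$ with respect to $\mathsf MP_0$. Conditioning on $Y$ gives

$$\mathbf E\frac{(\sqrt{\Lambda_m}-\sqrt{\bar\Lambda_m})^2}{2\sqrt{\bar\Lambda_m}}=\alpha(\mathsf MP_0,\mathsf MP_m)-\alpha(P_0,P_m).$$

The right side tends to zero, since $\alpha$ is uniformly continuous in total variation. Furthermore,

$$\mathbf E\frac{|\bar\Lambda_m-\Lambda'_m(Y)|}{1+\Lambda'_m(Y)}\le2\|\mathsf MP_m-Q_m\|+2\|\mathsf MP_0-Q_0\|\to0.$$

Modify $Y$ on an event of vanishing probability so that its law is $Q_0$. Likelihood ratios are tight, so the two displays prove the lemma. □

Let $\beta\le2/3$. Fix a large integer $A$ and put

$$K=\lceil AT^{3/4}\rceil,\qquad J=\lceil A^{-1/2}T^{1/4}\rceil,\qquad r=cA^{-2/3},\qquad\rho=r/\sqrt T.\tag{3.10}$$

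For $K<k\le2K$ and $0\le j<J$, let $m=\lceil k\nu_0T\rceil+j$. These integers are distinct, and their number $D=KJ$ lies between $\sqrt A\,T$ and $2\sqrt A\,T$. To $m$ we assign the shape $f_0+\rho\cos(2\pi k\,\cdot)$ and the frequency $\nu_m=m/(kT)$. The shape belongs to $\mathcal F$, since $\rho K^\beta\le2c$. The index 0 stands for $(f_0,\nu_0)$.

The corresponding intensities are

$$\lambda_m(x)=f_0(\nu_mx)+\rho\cos(2\pi mx/T),\qquad|f_0(\nu_mx)-\lambda_0(x)|\le CJ/K\le CA^{-5/6}\rho.$$

Let $\Lambda_m$ be their likelihood ratios with respect to $\lambda_0$, and define

$$U_m=\frac1{\sqrt T}\int_W\frac{\cos(2\pi mx/T)}{\lambda_0(x)}\{X(dx)-\lambda_0(x)dx\}.$$

Expanding $\log(\lambda_m/\lambda_0)$, and using orthogonality of the cosines on $W$, we find

$$\mathbf E_0\Big(U_m-\frac{\log\Lambda_m-\mathbf E_0\log\Lambda_m}r\Big)^2\le CA^{-5/3},\qquad\mathbf{Cov}_0(U)\ge(2L)^{-1}\mathrm{Id}.\tag{3.11}$$

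**Statement 3.5** *Under $\lambda_0$, there is a discrete random vector $\tilde U$, a function of $X$, with entropy at most $CT\log A$ and $\mathbf E_0|U-\tilde U|^2\le CDA^{-2}$.*

**Proof.** Divide the range of $\nu_0x\bmod1$ into $AK$ equal intervals and the range of $x/T$ into $AJ$ equal intervals. This partitions $W$ into $A^2D$ cells. We have

$$mx/T=k\nu_0x+(m-k\nu_0T)\,x/T,\qquad 0\le m-k\nu_0T\le J.$$

Hence the integrand of $U_m$ varies by at most $C/A$ on each cell. Replacing it by a constant on each cell gives a vector $\tilde U$ with the stated error, which depends only on the cell counts.

A nonnegative integer variable with mean $\mu$ has entropy at most $\mu\{1+\log(1+1/\mu)\}$. This bound is concave and increasing in $\mu$, and the means of the counts add up to at most $LT$. Their joint entropy is therefore at most $LT\{1+\log(1+A^2D/(LT))\}\le CT\log A$. □

Suppose that one of the three quantities in part ii) tends to zero along a subsequence. Then Lemma 3.6 applies to our finite submodel. For $\mathcal G_T$, the affinities agree exactly by (3.1). For $\mathcal G'_T$, they agree asymptotically, because randomization cannot decrease them and both deficiencies vanish.

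The log-likelihood ratios have bounded fourth moments in both experiments. In the Poisson experiment this follows from $|\lambda_m-\lambda_0|\le C\rho$. In the Gaussian one they are normal with variance $-8\log\alpha$ and mean $4\log\alpha$, where $\alpha$ is bounded away from zero. Under the coupling of Lemma 3.6, their differences therefore tend to zero in $L^2$, uniformly in $m$. After centring and dividing by $r$, (3.11) yields a centred Gaussian vector $Z$ with

$$\mathbf E|U-Z|^2\le CDA^{-5/3}.$$

Let $(U^*,Z^*)$ be centred and jointly Gaussian, with the same covariance as $(U,Z)$. Since $Z^*$ and $Z$ have the same law, we can realize this pair on the same probability space with $Z^*=Z$. Then $\mathbf E|U^*-Z|^2=\mathbf E|U-Z|^2$, and so

$$\mathbf E|U^*-\tilde U|^2\le CDA^{-5/3},\qquad\mathbf{Cov}(U^*)\ge(2L)^{-1}\mathrm{Id}.$$

We now apply Shannon's rate-distortion argument (Cover and Thomas, 2006, Chapter 10). Write $\mathrm h$ for differential entropy. The entropy of $\tilde U$ is at least its mutual information with $U^*$, and hence at least

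$$\mathrm h(U^*)-\mathrm h(U^*-\tilde U)\ge\frac D2\log\frac{(2L)^{-1}}{CA^{-5/3}}.$$

For large $A$, the right side exceeds $D\ge\sqrt A\,T$. Statement 3.5 then gives $\sqrt A\le C\log A$, a contradiction. This proves part ii).

For part iii), take $f_0$ constant, with value in $(1/L,L)$, and replace (3.10) by

$$K=A,\qquad J=\lceil A^{-1/2}T\rceil,\qquad r=1,\qquad\rho=T^{-1/2}.$$

Since $K$ is fixed and $\rho\to0$, the shapes are admissible for every $\beta$. For large $A$ the integers $m$ are distinct, and the frequencies are admissible because $|\nu_m-\nu_0|\le2A^{-3/2}$. Now $f_0(\nu_mx)=\lambda_0(x)$, and $D$ satisfies the same bounds as before. The argument from (3.11) onwards applies unchanged. This completes the proof of Theorem 1.4. □
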